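# On sharp stability exponents in infinite-dimensional linear-quadratic optimization under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the solution of a strongly convex linear-quadratic stochastic program in a Hilbert space depends on the probability measure, when measures are compared in the minimal information distance. The known estimate has Hölder exponent $1/2$. For bounded, closed, convex feasible sets we prove an alternative: solutions are Lipschitz continuous if the affine hull of the set is closed, and otherwise there is an integrand for which every exponent above $1/2$ fails. We then consider optimal control of elliptic equations with symmetric, uniformly elliptic random coefficients on a bounded Lipschitz domain in $\mathbb R^n$, under uniformly separated pointwise control bounds. The optimal controls are shown to be Lipschitz continuous in $L^1$. If the adjoint states are bounded in $C^\beta$, $0<\beta<2$, the controls are Hölder continuous in $L^p$ with exponent $(n/p+\beta)/(n+\beta)$. For bounded data and ellipticity bounds $\gamma<L$, the supremum of the exponents valid for all such problems is obtained by inserting the optimal global De Giorgi–Nash exponent for $\beta$. In $L^2$ this supremum is $3/4$ on an interval and $(\sqrt L+\sqrt\gamma)/(2\sqrt L+\sqrt\gamma)$ on a convex planar domain. Both values are attained.

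## 1 Introduction

Stability theory in stochastic optimization asks how far optimal values and solutions move when the underlying probability measure is replaced by another one. The answer depends on how measures are compared. A standard choice is a distance with ζ-structure [16],

$$d_{\mathfrak F}(\mathbb P,\mathbb Q)=\sup_{f\in\mathfrak F}\big|\mathbb E_{\mathbb P}[f]-\mathbb E_{\mathbb Q}[f]\big|.$$

If $\mathfrak F$ consists of the integrands $f(\theta,\cdot)$ for all feasible decisions $\theta$, one obtains the minimal information (m.i.) distance [12], which we denote by $d$. It records only the largest error in the objective on the feasible set. It is also the criterion used in problem-based scenario generation and reduction [5].

Hoffhues, Römisch and Surowiec [6, Theorem 4] extended this approach to linear-quadratic problems in Hilbert spaces with a regularization parameter $\alpha>0$. For optimal values and solutions their theorem gives

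$$|\nu(\mathbb Q)-\nu(\mathbb P)|\le d(\mathbb P,\mathbb Q),\qquad \|\theta_{\mathbb Q}-\theta_{\mathbb P}\|\le 2\sqrt{\tfrac2\alpha\, d(\mathbb P,\mathbb Q)}. \tag{1}$$

Their main application is the control of elliptic equations with random coefficients. Later work obtained linear estimates by changing the right-hand side. Römisch and Surowiec [13] replace $d$ by a distance generated by derivatives of the integrands, and Milz [10] uses the error in the gradient at the true solution; see [14] for an earlier approach of this kind. Both [10] and [13] derive the Monte Carlo rate $N^{-1/2}$, which we do not seek to improve. For the m.i. distance itself, the best exponent known to us is the one in (1), and [6] contains no lower bound.

In this paper we keep the m.i. distance and determine the optimal exponents. For bounded feasible sets and arbitrary linear-quadratic integrands there are only two possibilities. A Lipschitz estimate holds if the affine hull of the feasible set is closed, and otherwise $1/2$ is optimal (Theorem 1).

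Box constraints in $L^2(D)$ belong to the second case, but the elliptic equation changes the answer. Suppose that $D\subset\mathbb R^n$ is a bounded Lipschitz domain, the coefficient matrices are symmetric with eigenvalues in $[\gamma,L]$, where $0<\gamma<L$, and the control bounds are uniformly separated. Our main estimate (Theorem 2) for the optimal controls is

$$\|z_{\mathbb Q}-z_{\mathbb P}\|_{L^1}\le C\,d(\mathbb P,\mathbb Q),\qquad \|z_{\mathbb Q}-z_{\mathbb P}\|_{L^p}\le C\,d(\mathbb P,\mathbb Q)^{\frac{n/p+\beta}{n+\beta}} .$$

The first inequality needs only data that are bounded in $L^2$. The second requires the adjoint states to be bounded in $C^\beta$, $0<\beta<2$. For $n\le3$ this holds automatically with some $\beta>0$, so that the $L^2$ exponent always exceeds $1/2$. Theorem 3 shows that the formula is sharp over the class of problems with bounded data when $\beta$ is the optimal global De Giorgi–Nash exponent. It is also sharp with $\beta=1+\mu$ for $C^\mu$ coefficients on $C^{1,\mu}$ domains, $0<\mu<1$. In particular, the $L^2$ Lipschitz estimate of [13] does not carry over to the m.i. distance.

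Several tools are classical. We bound gradients by function values through a Markov inequality on convex sets, cf. [15]. Estimates for box-constrained controls in norms other than $L^2$ are familiar from parametric optimal control, cf. [8]. The counterexamples use the invariance of divergence-form equations under changes of variables, an observation attributed to Tartar in [7]. The planar regularity exponent $\sqrt{\gamma/L}$ is due to Piccinini and Spagnolo [11], and the matching example goes back to Meyers [9].

Sections 2 and 3 fix the notation and the problem. Section 4 treats general feasible sets. The estimates for elliptic control are proved in Sect. 5 and their sharpness in Sect. 6. The regularity results that we use are collected in the Appendix.

## 2 Notation and preliminary results

Throughout, $\Omega$ is a Polish space and $\mathcal P(\Omega)$ is the set of Borel probability measures on it. Expectations of Hilbert space-valued maps are Bochner integrals. If such a map takes its values in a closed convex set, then so does its expectation. The letters $c,C$ denote positive constants that may change from line to line and never depend on the measures being compared.

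Let $D\subset\mathbb R^n$ be a bounded Lipschitz domain. We write $\|\cdot\|_p$ for the norm of $L^p=L^p(D)$. For $\beta\in(0,1]$ we set $C^\beta=C^{0,\beta}(\overline D)$ and denote the Hölder seminorm on a set $E$ by $[\cdot]_{\beta,E}$. In particular, $\beta=1$ refers to Lipschitz functions. For $\beta\in(1,2)$ we set $C^\beta=C^{1,\beta-1}(\overline D)$. By the Arzelà–Ascoli theorem, closed balls of $C^\beta$ are closed in $L^2$.

For a ball $B=B(x_0,r)$ we write $\lambda B=B(x_0,\lambda r)$, and $w_B$ is the mean of $w$ over $B$. Finally,

$$\kappa_p(\beta):=\frac{n/p+\beta}{n+\beta},\qquad p\in[1,\infty].$$

The following interpolation inequality is standard. We include the short proof.

**Lemma 1** *For $\beta\in(0,2)$ there is a constant $C=C(D,\beta)$ such that*

$$\|v\|_\infty\le C\,\|v\|_1^{\beta/(n+\beta)}\,\|v\|_{C^\beta}^{n/(n+\beta)}\qquad(v\in C^\beta).$$

*Proof* There is a bounded open convex cone $\Gamma$ with vertex $0$ such that each $x\in D$ admits an orthogonal matrix $O$ with $x+O\Gamma\subset D$. The functions $1,y_1,\dots,y_n$ are linearly independent on $\Gamma$. Hence some $\psi\in L^\infty(\Gamma)$ satisfies $\int\psi=1$ and $\int y\,\psi(y)\,dy=0$. For $t\in(0,1]$, Taylor's formula gives

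$$\Big|v(x)-\int_\Gamma v(x+tOy)\psi(y)\,dy\Big|\le Ct^\beta\|v\|_{C^\beta}.$$

Thus $|v(x)|\le C(t^{-n}\|v\|_1+t^\beta\|v\|_{C^\beta})$. For $v\ne0$, choose $t^{n+\beta}=\|v\|_1/(|D|\,\|v\|_{C^\beta})\le1$. □

## 3 The optimization problem

Let $\Theta$ be a real separable Hilbert space, let $\Theta_{\rm ad}\subset\Theta$ be nonempty, bounded, closed and convex, and let $\alpha>0$. A *model* consists of $\Omega$, a real separable Hilbert space $H$, operators $S(\omega)\in\mathcal L(\Theta,H)$ and vectors $s(\omega)\in H$. We require that $S(\cdot)\theta$ and $s(\cdot)$ be Borel measurable and that $\|S(\omega)\|$ and $\|s(\omega)\|$ be bounded on $\Omega$. As in [6], with the target absorbed into $s$, we consider

$$\min_{\theta\in\Theta_{\rm ad}}F_{\mathbb P}(\theta):=\mathbb E_{\mathbb P}[f(\theta,\cdot)]+\frac\alpha2\|\theta\|^2,\qquad f(\theta,\omega)=\frac12\|S(\omega)\theta-s(\omega)\|_H^2. \tag{2}$$

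The objective is a continuous, $\alpha$-strongly convex polynomial of degree two, with gradient $\nabla F_{\mathbb P}(\theta)=\mathbb E_{\mathbb P}[\nabla f(\theta,\cdot)]+\alpha\theta$. Hence (2) has a unique solution $\theta_{\mathbb P}$, cf. [6, Theorem 1]. The m.i. distance is

$$d(\mathbb P,\mathbb Q)=\sup_{\theta\in\Theta_{\rm ad}}|F_{\mathbb Q}(\theta)-F_{\mathbb P}(\theta)|.$$

It is positive whenever $\theta_{\mathbb P}\neq\theta_{\mathbb Q}$. The geometry of the feasible set enters through

$$U:=\Theta_{\rm ad}-\Theta_{\rm ad},\qquad \sigma_U(v):=\sup_{u\in U}(v,u).$$

The set $U$ is convex, symmetric and weakly compact. Its linear span is a translate of the affine hull of $\Theta_{\rm ad}$.

## 4 Quantitative stability

The proof of (1) evaluates $F_{\mathbb Q}-F_{\mathbb P}$ only at the two solutions. We use that this difference is a quadratic polynomial which is small on all of $\Theta_{\rm ad}$. The first inequality below is of Markov type. The second is the usual monotonicity estimate, see, e.g., [10].

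**Lemma 2** *For $\mathbb P,\mathbb Q\in\mathcal P(\Omega)$, let $h=\theta_{\mathbb Q}-\theta_{\mathbb P}$ and $G=\nabla F_{\mathbb Q}(\theta_{\mathbb P})-\nabla F_{\mathbb P}(\theta_{\mathbb P})$. Then*

$$\sigma_U(G)\le10\,d(\mathbb P,\mathbb Q),\qquad \alpha\|h\|^2\le-(G,h). \tag{3}$$

*Proof* Let $q=F_{\mathbb Q}-F_{\mathbb P}$ and $x=\theta_{\mathbb P}$. Since $q$ has degree at most two,

$$(G,u-x)=4q\big(\tfrac{x+u}2\big)-3q(x)-q(u).$$

Subtracting this identity for two points $u,v\in\Theta_{\rm ad}$, we obtain

$$(G,u-v)=4q\big(\tfrac{x+u}2\big)-4q\big(\tfrac{x+v}2\big)-q(u)+q(v)\le10\,d(\mathbb P,\mathbb Q).$$

Optimality gives $(\nabla F_{\mathbb P}(\theta_{\mathbb P}),h)\ge0\ge(\nabla F_{\mathbb Q}(\theta_{\mathbb Q}),h)$. Therefore

$$\alpha\|h\|^2\le(\nabla F_{\mathbb Q}(\theta_{\mathbb Q})-\nabla F_{\mathbb Q}(\theta_{\mathbb P}),h)\le-(G,h).\qquad\square$$

The next lemma explains why no exponent strictly between $1/2$ and $1$ can be optimal for the class of all models.

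**Lemma 3** *Suppose there are $\kappa\in(1/2,1)$ and $C_0>0$ with $\|v\|\le C_0\,\sigma_U(v)^\kappa$ for all $v\in U$. Then $\operatorname{span}U$ is closed.*

*Proof* Set $\lambda=\kappa/(1-\kappa)>1$, $C_1=(2C_0)^{1/(1-\kappa)}$ and $\vartheta=2^{-\lambda/(\lambda-1)}$, so that $(2\vartheta)^\lambda=\vartheta$. Choose $\varepsilon>0$ with $C_1\varepsilon^{\lambda-1}\le\vartheta^\lambda$.

Let $v_0\in U$ with $\|v_0\|\le\varepsilon$. For $j\ge1$, let $y_j$ be the metric projection of $v_{j-1}$ onto $2^{-j-1}U$, and set $v_j=v_{j-1}-y_j$. Then $v_j\in2U$ and $\|y_j\|\le\|v_{j-1}\|$. The variational inequality for the projection yields

$$2^{-j-1}\sigma_U(v_j)=(v_j,y_j)\le\|v_j\|\,\|v_{j-1}\|.$$

Applying the hypothesis to $v_j/2$, we find $\|v_j\|\le2C_0(2^j\|v_j\|\,\|v_{j-1}\|)^\kappa$, and hence

$$\|v_j\|\le C_1\big(2^j\|v_{j-1}\|\big)^\lambda .$$

By induction, $\|v_j\|\le\varepsilon\vartheta^j$. Consequently $v_0=\sum_jy_j\in\frac12U$.

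Now let $v\in\operatorname{span}U$ with $\|v\|\le\varepsilon$. Then $2^{-m}v\in U$ for some $m$. Applying the preceding conclusion $m$ times gives $v\in U$. Thus $\operatorname{span}U$ and the closed set $U$ have the same intersection with the closed $\varepsilon$-ball, and the assertion follows. □

**Theorem 1** *Let $\Theta_{\rm ad}$ be nonempty, bounded, closed and convex, and let $\alpha>0$.*

(i) *If the affine hull of $\Theta_{\rm ad}$ is closed, there is $\rho>0$, depending only on $\Theta_{\rm ad}$, such that for every model and all $\mathbb P,\mathbb Q\in\mathcal P(\Omega)$,*

$$\|\theta_{\mathbb Q}-\theta_{\mathbb P}\|\le\frac{10}{\alpha\rho}\,d(\mathbb P,\mathbb Q).$$

(ii) *Otherwise there are a model with compact $\Omega$ and Dirac measures $\mathbb P,\mathbb Q_k$ such that $0<d(\mathbb P,\mathbb Q_k)\to0$ and*

$$\frac{\|\theta_{\mathbb Q_k}-\theta_{\mathbb P}\|}{d(\mathbb P,\mathbb Q_k)^\kappa}\to\infty\qquad\text{for every }\kappa>1/2 .$$

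*Proof* (i) The space $X=\operatorname{span}U=\bigcup_mmU$ is complete. By Baire's theorem, the closed, convex, symmetric set $U$ contains a closed ball of $X$ with center $0$ and radius $\rho>0$. Since $h\in X$, Lemma 2 gives

$$\alpha\|h\|^2\le\rho^{-1}\|h\|\,\sigma_U(G)\le10\rho^{-1}\|h\|\,d(\mathbb P,\mathbb Q).$$

(ii) Let $\lambda_k=\frac12+\frac1{k+2}$ for $k\ge1$. By Lemma 3 there are $x_k,y_k\in\Theta_{\rm ad}$ such that $v_k=y_k-x_k$ satisfies

$$\|v_k\|>4^k\sigma_U(v_k)^{\lambda_k}.$$

Since $U$ is bounded, $\sigma_U(v_k)\to0$. The points $\bar x=\sum_j2^{-j}x_j$ and $\bar x+2^{-k}v_k$ are feasible. Set

$$\omega_0=(1+\alpha)\bar x,\qquad \omega_k=(1+\alpha)(\bar x+2^{-k}v_k).$$

Then $\Omega=\{\omega_k:k\ge0\}$ is a compact subset of $\Theta$. With $r=\max_{\omega\in\Omega}\|\omega-\bar x\|$, define $H=\Theta\times\mathbb R$, $S(\omega)\theta=(\theta,0)$ and $s(\omega)=\big(\omega,(r^2-\|\omega-\bar x\|^2)^{1/2}\big)$. This gives

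$$f(\theta,\omega)=\tfrac12\|\theta-\bar x\|^2+(\theta-\bar x,\bar x-\omega)+\tfrac12r^2. \tag{4}$$

Let $\mathbb P=\delta_{\omega_0}$ and $\mathbb Q_k=\delta_{\omega_k}$. The unconstrained minimizers $\omega_k/(1+\alpha)$ are feasible, so $\theta_{\mathbb Q_k}-\theta_{\mathbb P}=2^{-k}v_k\neq0$. By (4),

$$d(\mathbb P,\mathbb Q_k)=(1+\alpha)2^{-k}\sup_{\theta\in\Theta_{\rm ad}}|(\theta-\bar x,v_k)|\le(1+\alpha)\sigma_U(v_k).$$

As soon as $\lambda_k\le\kappa$ and $\sigma_U(v_k)\le1$, the quotient in (ii) is at least $(1+\alpha)^{-\kappa}2^k$. □

**Remark 1** Part (i) covers bounded sets with nonempty interior and bounded finite-dimensional sets, without a constraint qualification. It matters that $d$ involves all feasible decisions. Theorem 4 in [6] also admits the class $\mathfrak F=\{f(\theta_{\mathbb P},\cdot),f(\theta_{\mathbb Q},\cdot)\}$, and for that class $1/2$ is optimal even on $\Theta_{\rm ad}=[-1,1]$. Indeed, take (4) with $\bar x=0$, $\mathbb P=\delta_0$ and $\mathbb Q=\delta_{(1+\alpha)t}$, $0<t\le1$. The solutions differ by $t$, while $d_{\mathfrak F}(\mathbb P,\mathbb Q)=(1+\alpha)t^2$.

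## 5 An application to elliptic optimal control under uncertainty

Fix $0<\gamma<L$. Let $\mathfrak B$ be the set of measurable symmetric matrix fields $b:D\to\mathbb R^{n\times n}$ with $\gamma I\le b\le LI$ almost everywhere. For $b\in\mathfrak B$ and $\varphi\in L^2$, let $R_b\varphi\in H_0^1(D)$ be the weak solution of $-\operatorname{div}(b\nabla w)=\varphi$. The operators $R_b$ are self-adjoint on $L^2$ and uniformly bounded from $L^2$ to $H_0^1(D)$.

Let $b:\Omega\to\mathfrak B$ be such that $\omega\mapsto R_{b(\omega)}\varphi$ is Borel measurable for each $\varphi\in L^2$. Let $g:\Omega\to L^2$ be bounded and Borel measurable, and let $u_d\in L^2$. We consider the box-constrained problem from [6, Sect. 6],

$$\min_{z\in Z_{\rm ad}}\ \mathbb E_{\mathbb P}[f(z,\cdot)]+\frac\alpha2\|z\|_2^2,\qquad f(z,\omega)=\frac12\big\|R_{b(\omega)}(z+g(\omega))-u_d\big\|_2^2, \tag{5}$$

where

$$Z_{\rm ad}=\{z\in L^2:\underline a\le z\le\overline a\ \text{a.e.}\},\qquad \underline a,\overline a\in L^2,\qquad \overline a-\underline a\ge\rho$$

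for a constant $\rho>0$. These are the standing assumptions of this section. Problem (5) is an instance of (2), and we write $z_{\mathbb P}$ for its solution. The gradient of the integrand is the adjoint state

$$\nabla f(z,\omega)=R_{b(\omega)}\big(R_{b(\omega)}(z+g(\omega))-u_d\big). \tag{6}$$

If $\|v\|_\infty\le\rho$, then $v=(\underline a+v^+)-(\underline a+v^-)\in Z_{\rm ad}-Z_{\rm ad}$. Hence Lemma 2 implies

$$\|G\|_1\le\frac{10}\rho\,d(\mathbb P,\mathbb Q). \tag{7}$$

To exploit this bound, we need a perturbation estimate in $L^1$. We derive it by duality from an $L^\infty$ estimate.

**Lemma 4** *There is a constant $C=C(D,\gamma,L,\alpha)$ such that, with $G$ as in Lemma 2,*

$$\|z_{\mathbb Q}-z_{\mathbb P}\|_p\le C\|G\|_p\qquad\text{for }p\in\{1,\infty\}.$$

*Proof* Let $h=z_{\mathbb Q}-z_{\mathbb P}$ and $Kv=\mathbb E_{\mathbb Q}[R_{b(\cdot)}^2v]$. The operator $K$ is self-adjoint and positive semidefinite on $L^2$. The optimality condition for (5) is the pointwise formula

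$$z_{\mathbb P}=\operatorname{proj}_{[\underline a,\overline a]}\big(-\alpha^{-1}\mathbb E_{\mathbb P}[\nabla f(z_{\mathbb P},\cdot)]\big). \tag{8}$$

The arguments of the projection for $\mathbb Q$ and $\mathbb P$ differ by $-\alpha^{-1}(G+Kh)$. Projection onto an interval is nondecreasing and 1-Lipschitz. Thus there is a measurable $m:D\to[0,1]$ with $\alpha h=-m^2(G+Kh)$.

Regard $m$ as a multiplication operator and define

$$W=m(\alpha I+mKm)^{-1}m .$$

This operator is self-adjoint on $L^2$ with norm at most $1/\alpha$. For $v,\psi\in L^2$, we have $v=W\psi$ if and only if

$$\alpha v=m^2(\psi-Kv). \tag{9}$$

Indeed, if (9) holds, then $\xi=\alpha^{-1}m(\psi-Kv)$ satisfies $v=m\xi$ and $(\alpha I+mKm)\xi=m\psi$. The converse follows by multiplying the last equation by $m$. In particular, $h=-WG$.

We claim that $W$ is bounded on $L^\infty$. Let $q=n+1$. By Proposition 1(i) in the Appendix, the operators $R_b$ are uniformly bounded from $L^q$ to $L^\infty$. By symmetry they are uniformly bounded from $L^1$ to $L^{q/(q-1)}$. The Riesz–Thorin theorem and the boundedness of $D$ then give uniform bounds

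$$R_b:L^p\to L^{\tilde p},\qquad 1/\tilde p=\max\{1/p-1/q,\,0\},\qquad p\in[2,\infty].$$

The operators $K$ and $N=-\alpha^{-1}m^2K$ inherit these mapping properties. Hence $N$ is bounded on $L^\infty$, and $N^q$ is bounded from $L^2$ to $L^\infty$. Iterating (9), we get

$$W\psi=\alpha^{-1}\sum_{i=0}^{q-1}N^i(m^2\psi)+N^qW\psi .$$

Since $\|W\psi\|_2\le\alpha^{-1}\|\psi\|_2$, it follows that $\|W\psi\|_\infty\le C\|\psi\|_\infty$. This proves the case $p=\infty$. Finally,

$$\|h\|_1=(h,\operatorname{sign}h)=-(G,W\operatorname{sign}h)\le C\|G\|_1 .\qquad\square$$

We can now prove the main estimate.

**Theorem 2** *Under the standing assumptions of this section, the following hold for all $\mathbb P,\mathbb Q\in\mathcal P(\Omega)$.*

(i) *With a constant $C=C(D,\gamma,L,\alpha,\rho)$,*

$$\|z_{\mathbb Q}-z_{\mathbb P}\|_1\le C\,d(\mathbb P,\mathbb Q). \tag{10}$$

(ii) *Suppose in addition that, for some $\beta\in(0,2)$,*

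$$M:=\sup\{\|\nabla f(z,\omega)\|_{C^\beta}:z\in Z_{\rm ad},\ \omega\in\Omega\}<\infty . \tag{11}$$

*Then, with a constant that also depends on $\beta$ and $M$,*

$$\|z_{\mathbb Q}-z_{\mathbb P}\|_p\le C\,d(\mathbb P,\mathbb Q)^{\kappa_p(\beta)}\qquad\text{for all }p\in[1,\infty]. \tag{12}$$

*In particular, the exponent in $L^2$ is $\kappa_2(\beta)=\frac12+\frac{\beta}{2(n+\beta)}>\frac12$.*

*Proof* Part (i) follows from (7) and Lemma 4. For (ii), note that

$$G=\mathbb E_{\mathbb Q}[\nabla f(z_{\mathbb P},\cdot)]-\mathbb E_{\mathbb P}[\nabla f(z_{\mathbb P},\cdot)].$$

Both expectations lie in the closed ball of radius $M$ in $C^\beta$, so $\|G\|_{C^\beta}\le2M$. Lemmas 4 and 1, together with (7), give

$$\|z_{\mathbb Q}-z_{\mathbb P}\|_\infty\le C\|G\|_\infty\le C\,d(\mathbb P,\mathbb Q)^{\beta/(n+\beta)}.$$

Now combine this with (10) and the inequality $\|h\|_p\le\|h\|_1^{1/p}\|h\|_\infty^{1-1/p}$. The resulting exponent is $\frac1p+(1-\frac1p)\frac\beta{n+\beta}=\kappa_p(\beta)$. □

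Condition (11) follows from elliptic regularity. We say that the *data are in $L^q$* if $\underline a,\overline a,u_d\in L^q$ and $\sup_\omega\|g(\omega)\|_q<\infty$. For $q=\infty$ we speak of *bounded data*. The optimal global De Giorgi–Nash exponent is

$$\beta^*=\beta^*(D,\gamma,L):=\sup\Big\{\beta\in(0,1]:\ \sup_{b\in\mathfrak B}\|R_b\|_{L^\infty\to C^\beta}<\infty\Big\}.$$

It is positive by Proposition 1(i).

**Corollary 1** *Condition (11), and hence estimate (12), holds in each of the following cases:*

(a) *for some $\beta\in(0,1)$, if the data are in $L^q$ with $q\ge2$ and $q>n/2$, which is automatic for $n\le3$;*

(b) *for every $\beta\in(0,\beta^*)$, if the data are bounded;*

(c) *for $\beta=1$, if $n=1$;*

(d) *for $\beta=\sqrt{\gamma/L}$, if $n=2$ and $D$ is convex;*

(e) *for $\beta=1+\mu$ with $\mu\in(0,1)$, if the data are bounded, $D$ is of class $C^{1,\mu}$, and $\sup_\omega\|b(\omega)\|_{C^\mu}<\infty$.*

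*Proof* Take $q=\infty$ in (b) and (e), and $q=2$ in (c) and (d). By Proposition 1(i), the states $R_{b(\omega)}(z+g(\omega))$ are uniformly bounded in $L^\infty$. The argument of the outer operator in (6) is therefore uniformly bounded in $L^q$. The five assertions follow, in order, from Proposition 1(i), the definition of $\beta^*$, Proposition 1(ii), Proposition 2(i) and Proposition 1(iii). □

**Remark 2** No continuity with respect to $\omega$ has been used. For $n\le3$, the operators $R_b$ are uniformly bounded from $L^2$ to $L^\infty$, and thus from $L^1$ to $L^2$. Hence (10) also gives Lipschitz continuity of the optimal states in $L^2$, uniformly in $\omega$.

**Remark 3** Some condition on the feasible set is necessary, even for constant coefficients. Let $b=\gamma I$, and let $(e_k)$ be an orthonormal basis of $L^2$ with $R_be_k=\lambda_ke_k$. Take $\Omega=\mathbb N\times\{+,-\}$, $g(k,\pm)=\pm e_k$ and $u_d=0$. Replace the box by

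$$\{z:|(z,e_k)|\le\varepsilon_k\text{ for all }k\},\qquad \varepsilon_k=2^{-k}\lambda_k^2/(\alpha+\lambda_k^2).$$

Let $\mathbb P$ give mass $2^{-k-1}$ to each point $(k,\pm)$, and let $\mathbb Q_k$ move the mass of $(k,+)$ to $(k,-)$. Then $F_{\mathbb Q_k}(z)-F_{\mathbb P}(z)=-2^{-k}\lambda_k^2(z,e_k)$. Consequently $z_{\mathbb P}=0$, $z_{\mathbb Q_k}=\varepsilon_ke_k$ and $d(\mathbb P,\mathbb Q_k)=(\alpha+\lambda_k^2)\varepsilon_k^2$. The $L^2$ exponent is exactly $1/2$.

## 6 Sharpness of the exponents

We now show that the exponents in Corollary 1(b)–(e) cannot be increased. The idea is to deform the equation inside a small ball on which the adjoint state oscillates as much as the regularity theory allows. For $b,b'\in\mathfrak B$ we set

$$\Delta(b,b'):=\|R_{b'}-R_b\|_{L^\infty\to L^1}.$$

This quantity will control the m.i. distance.

### 6.1 Local deformations of the coefficients

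Fix $\eta\in C_c^\infty(B(0,2))$ with $0\le\eta\le1$, $|\nabla\eta|\le2$ and $\eta=1$ on $B(0,1)$. Let $c_0=(L-\gamma)/(48L)$.

**Lemma 5** *Let $B=B(x_0,r)$ with $3B\subset D$, and let $t\in(0,1]$, $0<\tau\le c_0t$ and $y\in\mathbb R^n$ with $|y|\le\tau r$. Suppose that $b\in\mathfrak B$ satisfies*

$$\big(\gamma+\tfrac t2(L-\gamma)\big)I\le b\le\big(L-\tfrac t2(L-\gamma)\big)I\quad\text{on }2B. \tag{13}$$

*Let $\Psi(x)=x+\eta\big(\frac{x-x_0}r\big)y$, denote its Jacobian matrix by $J$, and set*

$$b'=(\det J)\,J^{-1}(b\circ\Psi)J^{-\top}.$$

*Then $b'\in\mathfrak B$. Moreover, for $\beta\in(0,1]$, $\varphi\in L^\infty$ and $w=R_b\varphi$,*

$$\Delta(b,b')\le Cr^n(\tau r)^\beta\sup_{\|\psi\|_\infty\le1}[R_b\psi]_{\beta,2B}, \tag{14}$$

$$\|(R_{b'}-R_b)\varphi\|_2\ge\|w(\cdot+y)-w\|_{L^2(B)}-C\tau r^{1+n/2}\|\varphi\|_\infty\sup_{\|\psi\|_2\le1}\|\nabla R_b\psi\|_{L^2(2B)}, \tag{15}$$

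*where $C$ depends only on $n$.*

*Proof* The matrix $J-I$ has rank at most one and norm at most $2\tau\le1/2$, so $|\det J-1|\le2\tau$. The map $\Psi$ is the identity plus a smooth contraction and is therefore a diffeomorphism of $\mathbb R^n$. It fixes every point outside $2B$, and hence maps $2B$ onto itself.

Outside $2B$ we have $b'=b$. On $2B$, the lower and upper bounds in (13) hold for $b'$ after multiplication by

$$\frac{1-2\tau}{(1+2\tau)^2}\ge1-6\tau\qquad\text{and}\qquad\frac{1+2\tau}{(1-2\tau)^2}\le1+24\tau,$$

respectively. Since $24\tau L\le t(L-\gamma)/2$, we conclude that $b'\in\mathfrak B$.

The map $Tv=v\circ\Psi$ is an automorphism of $H_0^1(D)$, and $\|T\|_{L^2\to L^2}\le\sqrt2$. Its $L^2$-adjoint $T^*\varphi=(\varphi/\det J)\circ\Psi^{-1}$ has norm at most $2$ on $L^\infty$. A change of variables gives

$$\int_Db'\nabla(Tu)\cdot\nabla(Tv)\,dx=\int_Db\nabla u\cdot\nabla v\,dx .$$

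Thus $R_{b'}=TR_bT^*$, and

$$R_{b'}-R_b=(T-I)R_bT^*+R_b(T^*-I)=(T-I)R_b+TR_b(T^*-I). \tag{16}$$

We have $\|(T-I)v\|_1\le|2B|(\tau r)^\beta[v]_{\beta,2B}$ and

$$(R_b(T^*-I)\varphi,\psi)=(\varphi,(T-I)R_b\psi). \tag{17}$$

These two facts bound both terms of the first decomposition in (16) as operators from $L^\infty$ to $L^1$. This proves (14).

For $\lambda\in[0,1]$, the map $(1-\lambda)\,\mathrm{id}+\lambda\Psi$ is also a diffeomorphism of $2B$ with Jacobian determinant at least $1/2$. Integrating along this family gives, for smooth $v$ and then for $v\in H_0^1(D)$,

$$\|(T-I)v\|_1\le2\tau r\|\nabla v\|_{L^1(2B)}\le C\tau r^{1+n/2}\|\nabla v\|_{L^2(2B)}.$$

By (17), the norm $\|TR_b(T^*-I)\varphi\|_2$ is therefore bounded by the last term in (15). Since $(T-I)w=w(\cdot+y)-w$ on $B$, the second decomposition in (16) proves (15). □

To use (15), we need a translation that detects the oscillation of $w$.

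**Lemma 6** *Let $B$ be a ball of radius $r$, let $w\in L^2(2B)$, and let $\ell\ge2$ be an integer. There is $y\in\mathbb R^n$ with $|y|\le2r/\ell$ and*

$$\|w(\cdot+y)-w\|_{L^2(B)}\ge2^{-n/2}\ell^{-1}\|w-w_B\|_{L^2(B)} .$$

*Proof* By Jensen's inequality,

$$\|w-w_B\|^2_{L^2(B)}\le\frac1{|B|}\int_{|\zeta|<2r}\|w(\cdot+\zeta)-w\|^2_{L^2(B\cap(B-\zeta))}\,d\zeta .$$

For some $\zeta$ the integrand is thus at least $2^{-n}\|w-w_B\|_{L^2(B)}^2$. Set $y=\zeta/\ell$. If $x$ and $x+\zeta$ belong to $B$, then so do the points $x+jy$, $0\le j\le\ell$. A telescoping sum gives

$$\|w(\cdot+\zeta)-w\|_{L^2(B\cap(B-\zeta))}\le\ell\,\|w(\cdot+y)-w\|_{L^2(B)}.\qquad\square$$

We call $\varphi\in L^\infty$ *$\bar\beta$-critical for* $\mathfrak B'\subset\mathfrak B$ if, for every $\kappa>\kappa_2(\bar\beta)$ and every $N>0$, there are $b,b'\in\mathfrak B'$ with

$$\|(R_{b'}-R_b)\varphi\|_2>N\,\Delta(b,b')^\kappa .$$

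**Lemma 7**

(i) *There is $\varphi\in L^\infty$ which, for each $\mu\in(0,1)$, is $(1+\mu)$-critical for a subset of $\mathfrak B$ that is bounded in $C^\mu$.*

(ii) *There is $\varphi\in L^\infty$ which is $\beta^*$-critical for $\mathfrak B$.*

*Proof* Set $\bar\gamma=(\gamma+L)/2$.

(i) Let $b=\bar\gamma I$ and fix $x_0\in D$. Choose $w\in C_c^\infty(D)$ with $w(x)=x_1$ near $x_0$, and let $\varphi=-\operatorname{div}(b\nabla w)$. For small $r$, apply Lemma 5 with $t=1$, $\tau=c_0r^\mu$ and $y=(\tau r,0,\dots,0)$. Since $|b'-b|\le C\tau$ and $|\nabla b'|\le C\tau/r$, the fields $b'$ are bounded in $C^\mu$ uniformly in $r$.

The interior gradient estimate for Poisson's equation bounds the supremum in (14) for $\beta=1$. The supremum in (15) tends to zero as $r\to0$, because $R_b:L^2\to H_0^1(D)$ is compact. Finally, $w(\cdot+y)-w=\tau r$ on $B$. For small $r$ we obtain

$$\Delta(b,b')\le Cr^{n+1+\mu},\qquad\|(R_{b'}-R_b)\varphi\|_2\ge c\,r^{n/2+1+\mu}.$$

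Letting $r\to0$ proves (i).

(ii) If $\beta^*=1$, the assertion follows from (i) by letting $\mu\to0$. Assume therefore that $\beta^*<1$.

*Step 1: choice of $\varphi$.* For $\beta\in(\beta^*,1)$, $b\in\mathfrak B$ and balls $B$ of radius $r$ with $3B\subset D$, define continuous seminorms on $L^\infty$ by

$$p^\beta_{b,B}(\varphi)=r^{-n/2-\beta}\|R_b\varphi-(R_b\varphi)_B\|_{L^2(B)} .$$

For fixed $\beta$, they are not uniformly bounded on the unit ball. Otherwise Propositions 3 and 1(i) would give $\sup_b\|R_b\|_{L^\infty\to C^\beta}<\infty$, contrary to $\beta>\beta^*$. By the Banach–Steinhaus theorem, $\sup_{b,B}p^\beta_{b,B}(\varphi)=\infty$ for all $\varphi$ in a dense $G_\delta$ subset of $L^\infty$. We intersect these sets along a sequence $\beta_j\downarrow\beta^*$. Since the radii are bounded, this yields one $\varphi$ with $\|\varphi\|_\infty=1$ and

$$\sup_{b,B}p^\beta_{b,B}(\varphi)=\infty\qquad\text{for all }\beta\in(\beta^*,1).$$

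Let $\kappa>\kappa_2(\beta^*)$. Choose $0<\beta'<\beta^*<\beta<1$ with $\beta'$ and $\beta$ so close to $\beta^*$ that

$$n/2+2\beta-\beta'<\kappa(n+\beta'). \tag{18}$$

Take $b$ and $B=B(x_0,r)$ for which $\Lambda:=p^\beta_{b,B}(\varphi)$ is large, and set $w=R_b\varphi$. The uniform $L^\infty$ bound gives $\Lambda\le Cr^{-\beta}$. Hence $r\to0$ as $\Lambda\to\infty$, and we may assume $r\le1$. All constants below are independent of $b$ and $B$.

*Step 2: moving away from the ellipticity bounds.* Set $t=r^{\beta-\beta'}$ and

$$\tilde b=b+t\,\mathbf 1_{2B}(\bar\gamma I-b),\qquad\tilde w=R_{\tilde b}\varphi .$$

Then $\tilde b\in\mathfrak B$ satisfies (13). Since $\beta'<\beta^*$, we have $\|w\|_{C^{\beta'}}\le C$. Caccioppoli's inequality gives

$$\|\nabla w\|_{L^2(2B)}\le C\big(r^{-1}\|w-w(x_0)\|_{L^2(3B)}+r\|\varphi\|_{L^2(3B)}\big)\le Cr^{n/2-1+\beta'} .$$

Testing the difference of the two equations with $v=\tilde w-w$ yields $\gamma\|\nabla v\|_2\le tL\|\nabla w\|_{L^2(2B)}$. By Poincaré's inequality,

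$$\|v-v_B\|_{L^2(B)}\le Ct\,r^{n/2+\beta'}=Cr^{n/2+\beta}.$$

For large $\Lambda$ it follows that $\|\tilde w-\tilde w_B\|_{L^2(B)}\ge\frac12\Lambda r^{n/2+\beta}$.

*Step 3: deformation.* Let $\ell=\lceil2/(c_0t)\rceil$ and $\tau=2/\ell$, so that $c_0t/2\le\tau\le c_0t$. Choose $y$ for $\tilde w$ by Lemma 6, and let $b'$ be the deformation of $\tilde b$ from Lemma 5. The supremum in (15) is bounded uniformly over $\mathfrak B$. For large $\Lambda$, therefore,

$$\|(R_{b'}-R_{\tilde b})\varphi\|_2\ge c\tau\Lambda r^{n/2+\beta}-C\tau r^{n/2+1}\ge\tau r^{n/2+\beta}\ge\tfrac{c_0}2\,r^{n/2+2\beta-\beta'} .$$

On the other hand, (14) with exponent $\beta'$ gives $\Delta(\tilde b,b')\le Cr^{n+\beta'}$. In view of (18), letting $\Lambda\to\infty$ completes the proof. □

### 6.2 Optimal exponents for the control problem

We assemble these pairs of coefficients into a single control problem with a fixed reference measure.

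**Theorem 3** *Let $D$ be a bounded Lipschitz domain, let $0<\gamma<L$ and $\alpha>0$, and let $\underline a<0<\overline a$ be constants. Consider one of the following cases:*

(A) $\bar\beta=\beta^*$*;*

(B) *$\bar\beta=1+\mu$, where $\mu\in(0,1)$ and $D$ is of class $C^{1,\mu}$.*

*Then there are a problem (5) and measures $\mathbb P,\mathbb Q_k\in\mathcal P(\Omega)$ with the following properties. The space $\Omega$ is countable, the data $g,u_d\in L^\infty$ are deterministic, and in case (B) the coefficients are bounded in $C^\mu$. Moreover, $\mathbb Q_k\to\mathbb P$ in total variation, $0<d(\mathbb P,\mathbb Q_k)\to0$, and*

$$\limsup_{k\to\infty}\frac{\|z_{\mathbb Q_k}-z_{\mathbb P}\|_p}{d(\mathbb P,\mathbb Q_k)^\kappa}=\infty\qquad\text{for all }p\in[1,\infty]\text{ and }\kappa>\kappa_p(\bar\beta). \tag{19}$$

*Proof* Take $\varphi$ from the corresponding part of Lemma 7, and numbers $\lambda_k\le1$ decreasing strictly to $\kappa_2(\bar\beta)$. Choose $b_k,b_k'$ such that

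$$E_k:=\|(R_{b_k'}-R_{b_k})\varphi\|_2>4^k\Delta_k^{\lambda_k},\qquad\Delta_k:=\Delta(b_k,b_k'). \tag{20}$$

The sequence $(E_k)$ is bounded, so $\Delta_k\to0$.

Let $\Omega$ consist of distinct points $\omega_k,\omega_k'$, $k\ge1$, with the discrete metric. Set $b(\omega_k)=b_k$, $b(\omega_k')=b_k'$ and

$$\mathbb P=\sum_{j\ge1}2^{-j}\delta_{\omega_j},\qquad\mathbb Q_k=\mathbb P+2^{-k}(\delta_{\omega_k'}-\delta_{\omega_k}).$$

Define

$$u_d=\varepsilon\varphi,\qquad\bar z=\alpha^{-1}\mathbb E_{\mathbb P}[R_{b(\cdot)}u_d],\qquad g=-\bar z,$$

where $\varepsilon>0$ is so small that $\|\bar z\|_\infty<\min\{-\underline a,\overline a\}$. By (6), $\nabla f(\bar z,\omega)=-R_{b(\omega)}u_d$. Hence $\nabla F_{\mathbb P}(\bar z)=0$ and $z_{\mathbb P}=\bar z$. Furthermore,

$$G_k:=\nabla F_{\mathbb Q_k}(\bar z)=-2^{-k}\varepsilon(R_{b_k'}-R_{b_k})\varphi .$$

For $z\in Z_{\rm ad}$ we have

$$f(z,\omega_k')-f(z,\omega_k)=\tfrac12\big((R_{b_k'}-R_{b_k})(z-\bar z),\ (R_{b_k'}+R_{b_k})(z-\bar z)-2u_d\big).$$

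The first factor has $L^1$ norm at most $C\Delta_k$, and the second is uniformly bounded in $L^\infty$. Thus

$$d(\mathbb P,\mathbb Q_k)\le C\Delta_k. \tag{21}$$

Let $h_k=z_{\mathbb Q_k}-\bar z$. By (3), $\|h_k\|_2\le\alpha^{-1}\|G_k\|_2\to0$. By (8) and Corollary 1(a), the sequence $(h_k)$ is bounded in $C^\beta$ for some $\beta\in(0,1)$. Lemma 1 then gives $\|h_k\|_\infty\to0$. For large $k$ the bounds are therefore inactive, and (8) becomes

$$0=\nabla F_{\mathbb Q_k}(z_{\mathbb Q_k})=G_k+\alpha h_k+\mathbb E_{\mathbb Q_k}[R_{b(\cdot)}^2h_k].$$

Together with (20), this shows that

$$\|h_k\|_2\ge c\,2^{-k}E_k>c\,2^k\Delta_k^{\lambda_k}.$$

In particular, $d(\mathbb P,\mathbb Q_k)>0$ after discarding finitely many $k$. Comparison with (21) proves (19) for $p=2$.

Suppose that (19) fails for some $p$ and some $\kappa>\kappa_p(\bar\beta)$. Let $\tilde p=\infty$ if $p\le2$, and $\tilde p=1$ otherwise. Choose $\lambda\in(0,1]$ with $\frac12=\frac\lambda p+\frac{1-\lambda}{\tilde p}$. Hölder's inequality and Corollary 1(b) or (e) give

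$$\|h_k\|_2\le\|h_k\|_p^\lambda\|h_k\|_{\tilde p}^{1-\lambda}\le C\,d(\mathbb P,\mathbb Q_k)^{\lambda\kappa+(1-\lambda)\kappa_{\tilde p}(\beta)} .$$

Here $\beta\in(0,\bar\beta)$ is arbitrary in case (A), and $\beta=\bar\beta$ in case (B). Since $\lambda\kappa_p(\bar\beta)+(1-\lambda)\kappa_{\tilde p}(\bar\beta)=\kappa_2(\bar\beta)$, the exponent exceeds $\kappa_2(\bar\beta)$ for $\beta$ close enough to $\bar\beta$. This contradicts the case $p=2$. □

Because the metric on $\Omega$ is discrete, these problems also satisfy the Lipschitz conditions in $\omega$ imposed in [6, Theorem 5].

**Corollary 2** *Fix $D$, $\gamma<L$, $\alpha$ and $p\in[1,\infty]$. Call $\kappa\ge0$ admissible if every problem (5) with bounded data has a constant $C$ such that $\|z_{\mathbb Q}-z_{\mathbb P}\|_p\le C\,d(\mathbb P,\mathbb Q)^\kappa$ for all $\mathbb P,\mathbb Q$. The supremum of the admissible exponents is*

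$$\frac{n/p+\beta^*}{n+\beta^*}.$$

*If $D$ is of class $C^{1,\mu}$, $\mu\in(0,1)$, and only problems with coefficients bounded in $C^\mu$ are considered, the supremum is $\kappa_p(1+\mu)$. In each of the following cases the supremum is attained, and for $p=2$ it has the stated value.*

| Domain | Coefficients | Optimal $L^2$ exponent |
|---|---|---|
| interval | measurable | $3/4$ |
| convex, $n=2$ | measurable | $(\sqrt L+\sqrt\gamma)/(2\sqrt L+\sqrt\gamma)$ |
| $C^{1,\mu}$, any $n$ | bounded in $C^\mu$ | $(n+2+2\mu)/(2n+2+2\mu)$ |

*Proof* Combine Corollary 1 and Theorem 3. Proposition 1(ii) gives $\beta^*=1$ on an interval, and Proposition 2 gives $\beta^*=\sqrt{\gamma/L}$ on a convex planar domain. □

**Remark 4** For $n\ge2$, Proposition 2(ii) shows that $\beta^*\to0$ as $L/\gamma\to\infty$. For bounded data, $1/2$ is thus the best $L^2$ exponent that is independent of the ellipticity ratio, although it is not optimal for any fixed ratio.

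## 7 Conclusion

For linear-quadratic problems, the m.i. distance controls the gradient of the perturbation in a seminorm determined by the feasible set. On bounded feasible sets, this gives Lipschitz stability for all models exactly when the affine hull is closed. For elliptic control with separated box constraints it gives Lipschitz stability in $L^1$. For bounded data, the optimal exponents in the other $L^p$ norms are then determined by elliptic regularity.

Some questions remain open. For $n\ge3$ and measurable coefficients, our formula contains $\beta^*$, which we do not compute; see [4] for recent work on the De Giorgi–Nash exponent. In that case we also do not decide whether the supremum in Corollary 2 is attained for $p>1$. The lower bounds are worst-case statements, so particular families of coefficients may admit better exponents. Finally, Lemma 2 uses the quadratic structure, and nonsmooth risk measures would require a different argument.

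## A Results from elliptic regularity theory

The results in this appendix are classical. We give proofs where we need a particular global form.

**Proposition 1** *The following estimates hold for all $b\in\mathfrak B$.*

(i) (De Giorgi–Nash–Moser, [3, Theorems 8.16 and 8.29]) *If $q\ge2$ and $q>n/2$, there are $\beta\in(0,1)$ and $C$, depending only on $D,\gamma,L,q$, such that $\|R_b\varphi\|_{C^\beta}\le C\|\varphi\|_q$.*

(ii) *If $n=1$, then $\|(R_b\varphi)'\|_\infty\le\gamma^{-1}\|\varphi\|_1$.*

(iii) (Schauder, [3, Theorems 8.33 and 8.34]) *If $\mu\in(0,1)$, $D$ is of class $C^{1,\mu}$ and $\|b\|_{C^\mu}\le M$, then $\|R_b\varphi\|_{C^{1+\mu}}\le C\|\varphi\|_\infty$ with $C=C(D,\gamma,\mu,M)$.*

For $n=1$ all three statements are elementary. If $w=R_b\varphi$, then $bw'$ is a primitive of $-\varphi$, and it vanishes somewhere because $\int_Dw'=0$.

The next proof is the argument of Piccinini and Spagnolo [11], carried out with a source term and up to a convex boundary. The example in (ii) is that of Meyers [9], written in dimension $n$.

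**Proposition 2**

(i) *Let $n=2$, let $D$ be convex, and let $\beta=\sqrt{\gamma/L}$. Then $\|R_b\varphi\|_{C^\beta}\le C\|\varphi\|_2$ for all $b\in\mathfrak B$, with $C=C(D,\gamma,L)$.*

(ii) *If $n\ge2$, then $\beta^*\le\beta_n$, where $\beta_n\in(0,1)$ solves $\beta_n(\beta_n+n-2)=(n-1)\gamma/L$.*

*Proof* (i) Extend $w=R_b\varphi$ and $\varphi$ by zero, and $b$ by $\gamma I$. For $B_r=B(x_0,r)$ let $E(r)=\int_{B_r}b\nabla w\cdot\nabla w$. We consider radii $r\le R$ in two situations:

- $B_R\subset D$, and $c_r$ is the mean of $w$ on $\partial B_r$;
- $x_0\in\partial D$, and $c_r=0$.

Test the equation with $w-c_r$ times radial cutoff functions. For almost every $r$ this gives

$$E(r)=\int_{\partial B_r}(w-c_r)\,b\nabla w\cdot\nu+\int_{B_r}\varphi\,(w-c_r),$$

where $\nu$ is the outer normal. In the second situation, convexity implies that $w$ vanishes on a half-circle. With $w_T$ denoting the tangential derivative, the Wirtinger and Poincaré inequalities give in both situations

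$$\|w-c_r\|_{L^2(\partial B_r)}\le r\|w_T\|_{L^2(\partial B_r)},\qquad\|w-c_r\|_{L^2(B_r)}\le Cr\|\nabla w\|_{L^2(B_r)} .$$

Write $b$ in the normal and tangential basis. Completing the square yields

$$b\nabla w\cdot\nabla w=\frac{(b\nabla w\cdot\nu)^2}{b_{11}}+\Big(b_{22}-\frac{b_{12}^2}{b_{11}}\Big)w_T^2\ge\frac{(b\nabla w\cdot\nu)^2}L+\gamma w_T^2 .$$

Hence $E'(r)\ge2\beta\|w_T\|_{L^2(\partial B_r)}\|b\nabla w\cdot\nu\|_{L^2(\partial B_r)}$, and

$$E(r)\le\frac r{2\beta}E'(r)+Cr\|\varphi\|_2E(r)^{1/2}.$$

Where $E>0$, this reads $(r^{-\beta}E^{1/2})'\ge-Cr^{-\beta}\|\varphi\|_2$. Since $E$ is nondecreasing and $\beta<1$, integration gives

$$r^{-\beta}E(r)^{1/2}\le R^{-\beta}E(R)^{1/2}+CR^{1-\beta}\|\varphi\|_2. \tag{22}$$

For $x_0\in\partial D$, take $R=\operatorname{diam}D$ and use the global energy estimate. This shows $E(r)^{1/2}\le Cr^\beta\|\varphi\|_2$ for all $r>0$. The same bound follows for every ball whose closure meets $\partial D$, since such a ball lies in one of twice the radius centered on $\partial D$. For balls inside $D$, apply (22) with $R=\operatorname{dist}(x_0,\partial D)$. Thus $\int_{B_r}|\nabla w|\le Cr^{1+\beta}\|\varphi\|_2$ for all balls. Morrey's theorem [3, Theorem 7.19] now gives the assertion.

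(ii) Assume $0\in D$ and set $b(x)=\gamma I+(L-\gamma)xx^\top/|x|^2$. In polar coordinates, $v(x)=|x|^{\beta_n-1}x_1$ satisfies

$$\operatorname{div}(b\nabla v)=\big(L\beta_n(\beta_n+n-2)-\gamma(n-1)\big)|x|^{-2}v=0\qquad(x\neq0).$$

Since $v\in H^1_{\rm loc}$ and points have zero capacity, $v$ is a weak solution across the origin. Choose $\chi\in C_c^\infty(D)$ equal to $1$ near $0$. Then $\chi v=R_b\varphi$ with $\varphi\in L^\infty$, but $\chi v\notin C^\beta$ for $\beta>\beta_n$. □

The last result combines Campanato's criterion [1] with a local-to-global property of Hölder classes, see [2].

**Proposition 3** *Let $\beta\in(0,1)$ and $w\in C(\overline D)$. Suppose that $\|w\|_\infty\le N$ and that $\|w-w_B\|_{L^2(B)}\le Nr^{n/2+\beta}$ for every ball $B$ of radius $r$ with $3B\subset D$. Then $\|w\|_{C^\beta}\le C(D,\beta)N$.*

*Proof* Comparing means over the balls $B(x,2^{-j}r)$ gives $|w(x)-w_{B(x,r)}|\le CNr^\beta$ whenever $B(x,3r)\subset D$. For $r=|x-x'|$, we then compare the means over $B(x',r)\subset B(x,2r)$ and obtain

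$$|w(x)-w(x')|\le CN|x-x'|^\beta\qquad\text{if }|x-x'|\le\tfrac16\operatorname{dist}(x,\partial D). \tag{23}$$

Since $D$ is Lipschitz, there are $c,t_0\in(0,1)$ with the following property. For $x,x'\in D$ with $|x-x'|\le t_0$, some unit vector $e$ satisfies

$$B(x+te,ct)\cup B(x'+te,ct)\subset D\qquad(0<t\le t_0).$$

Suppose $0<|x-x'|\le ct_0/6$. Set $t_1=6|x-x'|/c$ and $t_{j+1}=(1-c/6)t_j$. Then (23) applies to the pair $x+t_1e$, $x'+t_1e$. It also applies to consecutive terms of the sequences $x+t_je$ and $x'+t_je$. Summing the resulting geometric series gives $|w(x)-w(x')|\le CN|x-x'|^\beta$. For larger distances, use $\|w\|_\infty\le N$. □

## References

1. Campanato, S.: Proprietà di hölderianità di alcune classi di funzioni. Ann. Scuola Norm. Sup. Pisa (3) **17**, 175–188 (1963)
2. Gehring, F.W., Martio, O.: Lipschitz classes and quasiconformal mappings. Ann. Acad. Sci. Fenn. Ser. A I Math. **10**, 203–219 (1985)
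3. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Classics in Mathematics. Springer, Berlin (2001)
4. Guerra, A.: On the sharp Hölder exponent in the De Giorgi–Nash–Moser theory. arXiv:2606.28244 (2026)
5. Henrion, R., Römisch, W.: Problem-based optimal scenario generation and reduction in stochastic programming. Math. Program. **191**, 183–205 (2022)
6. Hoffhues, M., Römisch, W., Surowiec, T.M.: On quantitative stability in infinite-dimensional optimization under uncertainty. Optim. Lett. **15**, 2733–2756 (2021)
7. Kohn, R.V., Vogelius, M.: Identification of an unknown conductivity by means of measurements at the boundary. In: Inverse Problems, SIAM-AMS Proc., vol. 14, pp. 113–123. American Mathematical Society, Providence (1984)
8. Malanowski, K., Tröltzsch, F.: Lipschitz stability of solutions to parametric optimal control for elliptic equations. Control Cybernet. **29**(1), 237–256 (2000)
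9. Meyers, N.G.: An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. Ann. Scuola Norm. Sup. Pisa (3) **17**, 189–206 (1963)
10. Milz, J.: Sample average approximations of strongly convex stochastic programs in Hilbert spaces. Optim. Lett. **17**, 471–492 (2023)
11. Piccinini, L.C., Spagnolo, S.: On the Hölder continuity of solutions of second order elliptic equations in two variables. Ann. Scuola Norm. Sup. Pisa (3) **26**, 391–402 (1972)
12. Rachev, S.T., Römisch, W.: Quantitative stability in stochastic programming: the method of probability metrics. Math. Oper. Res. **27**(4), 792–818 (2002)
13. Römisch, W., Surowiec, T.M.: Asymptotic properties of Monte Carlo methods in elliptic PDE-constrained optimization under uncertainty. arXiv:2106.06347 (2021)
14. Shapiro, A.: Quantitative stability in stochastic programming. Math. Program. **67**, 99–108 (1994)
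15. Wilhelmsen, D.R.: A Markov inequality in several dimensions. J. Approx. Theory **11**, 216–220 (1974)
16. Zolotarev, V.M.: Probability metrics. Theory Probab. Appl. **28**(2), 278–302 (1983)
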